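\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\av}{av}

\title{The chaos game on a convex body: polynomial-time sampling via finitely many iterated random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a point of a convex body in $\R^d$, choose a coordinate and a sign at random and move halfway to the boundary. This chaos game is the coordinate version of the non-reversible sampler of \citet{MS}, and it preserves the uniform distribution exactly. It iterates only $2d$ functions, so it never converges in total variation from a deterministic start. It need not have an $L^2$ spectral gap, and its functions are not contractions.

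We prove that it nevertheless converges exponentially fast in Wasserstein distance on every convex body, from every square-integrable initial density and from almost every point. The time constant is polynomial in the dimension and in the ratio of the outer to the inner radius. If each coordinate is kept for a fixed polynomial number of steps, the convergence holds from every interior point, and the stationary distribution is unique.
\end{abstract}

\section{Introduction}

Polynomial-time guarantees for Markov chain Monte Carlo on a convex body are usually proved for two kinds of chain. Either the chain lives on a grid that is refined according to the required accuracy \citep{DFK}, or it draws a continuous random variable at each step, as hit-and-run does \citep{LV}. In both cases the laws of chains started at nearby points overlap, and the analysis rests on this overlap.

This paper gives such a guarantee for a chain of a third kind. It iterates a finite family of functions that does not depend on the accuracy, and the uniform distribution is exactly stationary.

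The standard theorem on iterated random functions is that of \citet{DF}. If the functions are Lipschitz and contract on average, then under moment conditions the stationary distribution is unique and is approached exponentially fast from every point. The best known example is the chaos game \citep{Barnsley}, in which a point jumps repeatedly halfway to a random vertex of a triangle and fills out the Sierpi\'nski gasket.

\citet{MS} constructed iterated random functions with a prescribed invariant density. Their chain chooses a direction and covers half the distance to the first arrival of a Poisson process. They proved invariance and asked how fast the chain mixes. We take up this question in the most singular case, where the target $\pi$ is uniform on a convex body $K\subset\R^d$ and the directions are $\pm e_1,\dots,\pm e_d$. The first arrival is then at the boundary, and the update is
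\begin{equation}\label{eq:game}
x_{n+1}=x_n+\tfrac12\tau v_n,\qquad \tau=\sup\{t: x_n+tv_n\in K\},\qquad v_n\sim\mathrm{Unif}\{\pm e_1,\dots,\pm e_d\}.
\end{equation}
Suppose that $K$ lies between concentric balls of radii $1/\kappa$ and $1$, and let $\mu_n$ be the law of $x_n$. We prove that, in the Euclidean Wasserstein distance,
\[
W_1(\mu_n,\pi)\le C\,\|d\mu_0/d\pi\|_{L^2(\pi)}\,e^{-n/T},\qquad T=O\big(d^6\kappa^2\log^5(2d\kappa)\big).
\]
Exponential convergence from almost every point follows. For the variant that keeps each coordinate for polynomially many steps, we prove uniqueness of the stationary distribution and exponential convergence from every point. These are the conclusions of the Diaconis--Freedman theorem, obtained for every convex body and without using contraction.

The mechanism is as follows. A step along $e_i$ halves the frequency of a test function in the direction $e_i$, but the slope of the boundary may raise its frequencies in the other directions. A run of $k$ steps along $e_i$ gains a factor $2^k$, and typically distorts the other directions about as much as one step does. Such runs are exponentially rare. However, if a function loses little norm under the chain, then all $d$ coordinates act on it in nearly the same way. On such a function, $k$ typical steps imitate a run in every coordinate at once. This drives its frequencies down to a range where the chain can be compared with the Gibbs sampler.

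The Gibbs sampler, or coordinate hit-and-run, redraws the point uniformly on the chosen chord, whereas \eqref{eq:game} uses a single random bit there. Polynomial bounds for the Gibbs sampler were proved by \citet{LaV}, \citet{NS} and \citet{NRS}, and improved by \citet{KV}, whose spectral gap estimate we use. These bounds do not transfer to \eqref{eq:game} by comparing Dirichlet forms (Example~\ref{ex:cube}). Rounding the Gibbs update to a fixed number of bits also gives finitely many functions, but the uniform distribution is then no longer stationary.

The closest methods come from random dynamics. \citet{DD} prove an essential spectral gap on Sobolev spaces of small order for smooth volume-preserving diffeomorphisms that expand covectors on average; see also \citet{DDZ}. We borrow the use of such spaces. Our maps are not smooth, no expansion is assumed, and the constants must be polynomial in $d$, so we replace symbolic calculus by a commutator estimate in the spirit of \citet{Mourre}. To reach every starting point we first show that the law of the chain has nearly full dimension and then apply the gap. This scheme is used by \citet{BH} on homogeneous spaces and by \citet{BZ} for diffeomorphisms, and is related to the earlier work of \citet{BFLM}. Our dimension estimate rests on the Loomis--Whitney inequality.

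\subsection{Outline of the paper}

Section~\ref{sec:sampler} defines the chains and bounds the distortion of their functions. Section~\ref{sec:convergence} proves exponential convergence. Section~\ref{sec:every} treats arbitrary starting points, with the proof given in Appendix~\ref{app:proofs}.

\section{Sampler}\label{sec:sampler}

Let $d\ge2$. Let $K\subset\R^d$ be open and convex, with $\{|x|<1/\kappa\}\subset K\subset\{|x|<1\}$, and let $\pi$ be uniform on $K$. Functions on $K$ are extended by zero. The norms $\|\cdot\|_q$, on $K$ and on $\R^d$, refer to the measure $dx/|K|$, and $\|\cdot\|=\|\cdot\|_2$. Put
\[
\tau_i^\pm(x)=\sup\{t:x\pm te_i\in K\},\qquad F_i^\pm(x)=x\pm\tfrac12\tau_i^\pm(x)e_i,
\]
\[
P_if=\tfrac12\big(f\circ F_i^++f\circ F_i^-\big),\qquad Q_b=\frac1d\sum_{i=1}^dP_i^b .
\]
The kernel of \eqref{eq:game} is $Q_1$. The kernel $Q_b$ keeps the coordinate for $b$ steps with independent signs, a variant also proposed by \citet{MS}. We count steps and assume exact arithmetic.

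The functions $F_i^\pm$ map each chord parallel to $e_i$ affinely onto its two halves. Hence $\pi$ is invariant for $P_i$. The adjoint $U_i=P_i^*$ is the isometry of $L^2(\pi)$ given by $U_if=f\circ(F_i^\pm)^{-1}$ on $F_i^\pm(K)$.

From a deterministic start, the law of the chain has finite support at all times. Two examples show why spectral and contraction arguments do not apply directly either.

\begin{example}[Cube]\label{ex:cube}
Identify $K$ with $(0,1)^d$, and let $f_m=\pm1$ according to the $m$th binary digit of the first coordinate. These functions are orthonormal, and $Q_1f_m=(1-1/d)f_m+f_{m-1}/d$ with $f_0=0$. So $f=f_1+\dots+f_m$ has $\|f\|=\sqrt m$ and $\|Q_1f-f\|=1/d$. Every power of $Q_1$ therefore has norm one on functions of mean zero.
\end{example}

\begin{example}[Disc]
On the unit disc, $F_1^+(x,y)=\big(\tfrac12x+\tfrac12\sqrt{1-y^2},\,y\big)$ is not Lipschitz. On any body, $F_i^\pm$ preserves $d-1$ coordinates and is not a strict contraction in any norm.
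\end{example}

Let $E_i$ denote averaging over chords parallel to $e_i$, so that $G=\frac1d\sum_iE_i$ is the Gibbs sampler. By Theorem~1.1 of \citet{KV}, on a convex body containing a unit ball its spectral gap is at least a constant times $1/(d^3C_{\rm PI})$, where $C_{\rm PI}$ is the Poincar\'e constant of the uniform distribution. This constant is at most the squared diameter \citep{PW,Beb}. After rescaling,
\begin{equation}\label{eq:gap}
\frac1d\sum_i\|f-E_if\|^2\ge\gamma\|f-\pi f\|^2,\qquad \gamma=\frac{c_0}{d^3\kappa^2},
\end{equation}
with an absolute constant $c_0\in(0,1]$.

We measure derivatives relative to the distance to the boundary. With $\|\cdot\|_K$ the gauge of $K$, set
\[
\rho_j=\min(\tau_j^+,\tau_j^-),\qquad X_j=\rho_j\partial_j,\qquad \theta(x)=1-\|x\|_K .
\]
The functions $\tau_j^\pm$, $\rho_j$ and $\theta$ are positive and concave on $K$. Moreover $\theta$ is $\kappa$-Lipschitz, and on $K$ we have $\theta/\kappa\le\rho_j\le1$ and $\theta(x)\ge\mathrm{dist}(x,\partial K)$.

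Fix $i$ and $m$. The $2^m$ compositions of $m$ functions from $\{F_i^+,F_i^-\}$ are
\[
F_w(x)=x+2^{-m}\big(w\tau_i^+(x)-\bar w\tau_i^-(x)\big)e_i,\qquad 0\le w<2^m,\quad \bar w=2^m-1-w.
\]
The function $F_w$ maps each chord onto the $w$th of its $2^m$ equal parts. Put $\Lambda_w=2^m/(1+\min(w,\bar w))$. For a set $\cW$ of indices, put $P_{i,\cW}f=2^{-m}\sum_{w\in\cW}f\circ F_w$. The next lemma shows that the distortion of a typical run is bounded independently of $m$ and $K$. Statements about derivatives hold almost everywhere.

\begin{lemma}\label{lem:distortion}
\begin{enumerate}
\item[(a)] The proportion of indices with $\Lambda_w\ge t$ is at most $2/t$.
\item[(b)] If $\varphi$ is positive and concave on $K$, then $|X_j\varphi|\le\varphi$ and $\varphi\le\Lambda_w\,\varphi\circ F_w$.
\item[(c)] For $f\in H^1_{\rm loc}(K)$ and every $j$,
\[
|X_j(f\circ F_w)|\le\Lambda_w\big(|X_jf|+|X_if|\big)\circ F_w,\qquad
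|X_i(f\circ F_w)|\le2^{-m}\Lambda_w|X_if|\circ F_w .
\]
\item[(d)] If $\cW$ contains a proportion $p$ of the indices, then $\|P_{i,\cW}f\|_q\le\sqrt p\,\|f\|_q$ for $2\le q<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by counting. For (b), concavity gives $\varphi(x)+t\partial_j\varphi(x)>0$ for $|t|<\rho_j(x)$, which is the first claim. Next,
\begin{equation}\label{eq:tau}
2^m\tau_i^+\circ F_w=(\bar w+1)\tau_i^++\bar w\tau_i^-,\qquad
2^m\tau_i^-\circ F_w=w\tau_i^++(w+1)\tau_i^- .
\end{equation}
If $F_w$ moves $x$ in the direction $\pm e_i$, concavity gives $\varphi(F_wx)/\varphi(x)\ge\tau_i^\pm(F_wx)/\tau_i^\pm(x)\ge1/\Lambda_w$.

For (c), write $F_w(x)=x+\sigma(x)e_i$. By (b) and \eqref{eq:tau},
\[
|X_j\sigma|\le2^{-m}(w\tau_i^++\bar w\tau_i^-)\le\Lambda_w\,\rho_i\circ F_w .
\]
Since $F_w$ is locally bi-Lipschitz, $\partial_j(f\circ F_w)=(\partial_jf)\circ F_w+\partial_j\sigma\,(\partial_if)\circ F_w$. For $j=i$ this equals $2^{-m}(\partial_if)\circ F_w$. Now use $\rho_j\le\Lambda_w\,\rho_j\circ F_w$.

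For (d), integrate the inequality $|P_{i,\cW}f|^q\le p^{q-1}P_i^m|f|^q$, which is H\"older's inequality.
\end{proof}

\section{The convergence to the target density}\label{sec:convergence}

Let $C_1$ be a sufficiently large absolute constant, and let $k$ be the least integer $k\ge3$ with $k\ge C_1d\log(k\kappa)$. Set
\[
L=\log(k\kappa),\qquad \eta=(k\kappa)^{-20},\qquad s=\frac1{d\kappa^2k^4L},\qquad T=\frac{20d}{s}.
\]
Then $C_1dL\le k\le2C_1dL$ and $2^{-k}\le\eta$. Once $C_1$ is fixed, $L=O(\log(2d\kappa))$ and $T=O(d^6\kappa^2\log^5(2d\kappa))$. In the proofs, $C$, $C_0$ and the constants in $O(\cdot)$ are absolute and do not depend on $C_1$.

\begin{theorem}\label{thm:main}
Let $b=1$ or $b\ge k$. For every Lipschitz function $f$ on $K$ and every $n\ge0$,
\begin{equation}\label{eq:main}
\|Q_b^nf-\pi f\|\le Ce^{-n/T}\,\mathrm{Lip}(f).
\end{equation}
Consequently, for every probability measure $\mu\ll\pi$,
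\begin{equation}\label{eq:W}
W_1(\mu Q_b^n,\pi)\le C\|d\mu/d\pi\|\,e^{-n/T},\qquad
\int_KW_1(\delta_xQ_b^n,\pi)\,\pi(dx)\le Ce^{-n/(3dT)} .
\end{equation}
\end{theorem}

\subsection{Sobolev norms}

We work with complex functions. The quadratic form
\[
\|f\|_*^2=4^k\|f\|^2+\sum_j\|X_jf\|^2,
\]
on the functions in $H^1_{\rm loc}(K)$ for which it is finite, is closed and densely defined in $L^2(\pi)$. Let $A\ge1$ be the self-adjoint operator with $\|A^4f\|=\|f\|_*$, with equality of domains. Constants are eigenfunctions, so the powers of $A$ preserve the condition $\pi f=0$. On $L^2(\R^d)$, let $B$ and $B_i$ be the Fourier multipliers with
\[
B^4=\max(2^k,|\xi|_\infty),\qquad B_i^4=\max(2^k,|\xi|_\infty,2^k|\xi_i|),
\]
where $\partial_j$ corresponds to $\ii\xi_j$. Let $\Pi$ be the projection onto the frequencies $|\xi|_\infty\ge2^k$. Looking at the largest coordinate of $\xi$ gives
\begin{equation}\label{eq:symbol}
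\sum_i\log(B_i/B)\ge\frac{k\log2}{4}\,\Pi\ge\frac k6\,\Pi .
\end{equation}

We need some standard facts on interpolation. Let $S:(H,A)\to(H',B)$ be a bounded operator between Hilbert spaces equipped, for this paragraph, with arbitrary self-adjoint operators $A,B\ge1$. The three lines theorem gives the Heinz inequality
\[
\|B^{\sigma a}SA^{-\sigma a}\|\le\|S\|^{1-\sigma}\|B^aSA^{-a}\|^\sigma\qquad(0\le\sigma\le1,\ a>0).
\]
For $1\le\alpha\le\beta\le\infty$, say that $S$ has \emph{type} $(\alpha,\beta)$ if
\[
\|S\|\le1,\qquad\|AS^*B^{-1}\|\le e^\alpha,\qquad\|BSA^{-1}\|\le e^\beta .
\]
Types add under composition. The operators $S(z)=B^{-z}SA^z$ then have norm at most $e^{\alpha\re z}$ on the strip $0\le\re z\le1$. They are weakly continuous on the strip and analytic inside it, as one sees by testing on vectors of bounded spectral support. Also $(S_2S_1)(z)=S_2(z)S_1(z)$.

If $\beta<\infty$, then $S(z)$ is analytic on $|\re z|<1$, with norm at most $e^{\beta|\re z|}$. The derivative $\dot S=S'(0)$ obeys the Leibniz rule, and Cauchy's estimates give
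\begin{equation}\label{eq:taylor}
\|\dot S\|\le C\beta,\qquad\|S(z)-S-z\dot S\|\le C\beta^2|z|^2\quad\text{for }|z|\le1/(2\beta).
\end{equation}
Inserting this in $\|S(\sigma)h\|^2\le e^{2\alpha\sigma}\|h\|^2$ with $\sigma=1/(2\beta^2)$, we get
\begin{equation}\label{eq:onesided}
\re\langle\dot Sh,Sh\rangle\le C\alpha+\beta^2\big(\|h\|^2-\|Sh\|^2\big)\qquad\text{for }\|h\|\le2 .
\end{equation}

From now on $L^2(\pi)$ carries the operator $A$ defined by $\|\cdot\|_*$. Let $\chi=\min(1,(\theta/\eta-1)_+)$, which vanishes for $\theta\le\eta$ and equals one for $\theta\ge2\eta$. We also write $\chi$ for multiplication by this function. Put $S_i=U_i\chi$, and define $J:(L^2(\R^d),B)\to(L^2(\pi),A)$ by $Jg=\chi g$. Let $I_i$ be the identity from $(L^2(\R^d),B_i)$ to $(L^2(\R^d),B)$. It has type $(k,k)$, and $\dot I_i=\log(B_i/B)$.

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item[(a)] For every $m\ge0$, the operator $U_i^m$ has type $(C_0L,\infty)$.
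\item[(b)] The operators $\chi$, $J$ and $S_i$ have type $(CL,CL)$.
\item[(c)] The operator $S_i^kJI_i$ has type $(CL,CkL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $P_i^m$ according to the sets $\cW_\ell=\{2^\ell\le\Lambda_w<2^{\ell+1}\}$, $\ell\ge0$. By Lemma~\ref{lem:distortion}, the operator $P_{i,\cW_\ell}$ has norm at most $C2^{-\ell/2}$ for $\|\cdot\|$, and at most $C\sqrt d\,2^{\ell/2}$ for $\|\cdot\|_*$. The Heinz inequality gives $\|AP_{i,\cW_\ell}A^{-1}\|\le Cd^{1/8}2^{-\ell/4}$, which is summable.

(b) By the Heinz inequality, it suffices here and in (c) to prove the bounds for the fourth powers of $A$, $B$ and $B_i$. On $\{\theta\ge\eta/2\}$ we have $e^{-CL}\le\rho_j\le1$, and everywhere $|\nabla\chi|\le e^{CL}$. This proves the claims for $\chi$ and $J$. The bound for $S_i^*=\chi P_i$ then follows from (a).

On $\{\theta\ge\eta\}$, Lemma~\ref{lem:distortion}(b) gives $|\nabla\tau_i^\pm|\le e^{CL}$. On that set, therefore, $(DF_i^\pm)^{-1}$ and the derivatives $DF_w$ of runs of any length have norm at most $e^{CL}$. Now $S_if$ is the sum of the two functions $(\chi f)\circ(F_i^\pm)^{-1}$. Each has compact support in the open set $F_i^\pm(K)$, and this support lies in $\{\theta\ge\eta/2\}$. The chain rule gives $\|S_if\|_*\le e^{CL}\|f\|_*$.

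(c) The value $\beta=CkL$ follows by composition. The adjoint operator sends $f$ to
\[
g=\chi(\chi P_i)^kf=2^{-k}\sum_w\chi_w\cdot f\circ F_w .
\]
Here $\chi_w$ is $\chi$ times the product of the values of $\chi$ at the $k$ points from which the steps of the run are taken. Thus $0\le\chi_w\le1$ and $|\nabla\chi_w|\le e^{CL}$. Where $\chi_w\ne0$, we have $\theta\ge\eta$ and $\theta\circ F_w\ge\eta/2$. Since $\partial_i(f\circ F_w)=2^{-k}(\partial_if)\circ F_w$, we obtain
\[
\|g\|\le\|f\|,\qquad\|\nabla g\|\le e^{CL}\|f\|_*,\qquad 2^k\|\partial_ig\|\le e^{CL}\big(2^k\|f\|+\|X_if\|\big).
\]
Hence $\|B_i^4g\|\le e^{CL}\|f\|_*$.
\end{proof}

\subsection{The drift of the frequencies}

Define $D_i(v)=\re\langle\dot S_iv,U_iv\rangle$. By \eqref{eq:taylor}, $|D_i(v)-D_i(v')|\le CL\|v-v'\|$ for vectors of norm at most $2$. This quantity controls the change of a small Sobolev norm in one step.

\begin{lemma}\label{lem:step}
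Let $\re z=s$ and $|\mathrm{Im}\,z|\le s$. Let $\|v\|\le2$ and $a=\|(1-\chi)v\|+sL$. Then
\[
\|U_i(z)v-U_iv\|\le Ca,\qquad\|U_i(z)v\|^2\le\|v\|^2+2sD_i(v)+CsLa .
\]
\end{lemma}

\begin{proof}
Write $v=v_1+v_2$ with $v_1=\chi(z)v$. By \eqref{eq:taylor}, $\|v_2\|\le Ca$ and $U_i(z)v_1=S_i(z)v=U_i\chi v+O(sL)$. This gives the first claim.

Let $M=U_i(z)^*U_i(z)-1$. It is self-adjoint, and $M\le CsL$ by Lemma~\ref{lem:types}(a). Since $U_i(z)^*=A^{\bar z}P_iA^{-\bar z}$ and $P_iU_i=1$, we have $U_i(z)^*S_i(-\bar z)=\chi(-\bar z)$. Therefore
\begin{align*}
Mv_1&=U_i(z)^*\big(S_i(z)-S_i(-\bar z)\big)v-\big(\chi(z)-\chi(-\bar z)\big)v\\
&=2s\big(U_i(z)^*\dot S_i-\dot\chi\big)v+O(s^2L^2).
\end{align*}
In particular $\|Mv_1\|\le CsL$. The operator $\dot\chi$ is skew-adjoint, because $\chi(\sigma)^*=\chi(-\sigma)$ for real $\sigma$. With the first claim, this gives $\re\langle Mv_1,v\rangle=2sD_i(v)+O(sLa)$. The second claim now follows from
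$\langle Mv,v\rangle=\langle Mv_1,v\rangle+\langle v_2,Mv_1\rangle+\langle Mv_2,v_2\rangle$.
\end{proof}

We have no control of the sign of $D_i$ for a single step, but we can bound its sum along a run. Let $Z=\{x\in K:\theta(x)<\sqrt\eta\}$.

\begin{lemma}\label{lem:drift}
Let $h\in L^2(\pi)$ vanish on $Z$, with $\|h\|\le2$ and $\|\Pi h\|^2\ge1/2$. Then $\|(1-\chi)U_i^jh\|\le4k^{-5}$ for all $i$ and all $j\ge0$, and
\[
\frac1d\sum_i\sum_{j=0}^{k-1}D_i(U_i^jh)\le CL-\frac k{12d}.
\]
\end{lemma}

\begin{proof}
If $\theta(x)\ge\sqrt\eta$ and $\theta(F_wx)<2\eta$, then $\Lambda_w\ge1/(2\sqrt\eta)$. By Lemma~\ref{lem:distortion}(a),
\[
\|(1-\chi)U_i^jh\|^2\le\int|h|^2\,P_i^j\I_{\{\theta<2\eta\}}\,d\pi\le16\sqrt\eta ,
\]
which proves the first claim. Telescoping, we get for $0\le j\le k$
\[
S_i^jh=U_i^jh+O(k^{-4}),\qquad(S_i^*)^{j}S_i^kh=U_i^{k-j}h+O(k^{-4}).
\]
Let $S=S_i^kJI_i$. Since $Jh=J^*h=h$, the Leibniz rule gives
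\[
\dot Sh=\sum_{j=0}^{k-1}S_i^{k-1-j}\dot S_iS_i^jh+S_i^k(\dot J+J\dot I_i)h,
\]
and hence
\[
\re\langle\dot Sh,Sh\rangle=\sum_{j=0}^{k-1}D_i(U_i^jh)+\langle\log(B_i/B)h,h\rangle+O(L).
\]
By \eqref{eq:onesided} and Lemma~\ref{lem:types}(c), the left side is at most $CL+C(kL)^2k^{-4}\le CL$. Average over $i$ and apply \eqref{eq:symbol}.
\end{proof}

The next lemma supplies the hypotheses of Lemma~\ref{lem:drift}. It concerns a function that is close to the outcome of a long run in every coordinate.

\begin{lemma}\label{lem:local}
Let $h,h'\in L^2(\pi)$ have norm at most $2$, with $\pi h=0$. Suppose that $m\ge2k$ and $\frac1d\sum_i\|h-U_i^mh'\|^2\le\delta^2$. Then
\[
\|h\I_Z\|\le C\big(\kappa\sqrt d\,\delta+k^{-1}\big),\qquad\|h-\Pi h\|\le C\big(\delta/\sqrt\gamma+k^{-1}\big).
\]
\end{lemma}

\begin{proof}
Put $\Delta_i=h-U_i^mh'$ and $a=\|h\I_Z\|$. Let $\psi=\min(\theta,\sqrt\eta)$ and $\phi_i=-x_i\partial_i\psi$, where $x_i$ is the $i$th coordinate. The function $\psi$ is concave and $\kappa$-Lipschitz, and it vanishes on $\partial K$. On a chord parallel to $e_i$, the function $\phi_i$ therefore has total variation at most $4\kappa$. Integrating by parts, it has the same average as $\psi$. As $P_i^m\phi_i$ is a Riemann sum for this average, $P_i^m\phi_i\le\sqrt\eta+4\kappa2^{-m}$.

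By Euler's identity, $\sum_i\phi_i=\|x\|_K\I_Z\ge\frac12\I_Z$. Also $\sum_i|\phi_i|\le\kappa\I_Z$. With $\Delta=\max_i|\Delta_i|$ we have $\|\Delta\|\le\sqrt d\,\delta$ and $\big||h|^2-|U_i^mh'|^2\big|\le2|h|\Delta+\Delta^2$. Finally, $\int\phi_i|U_i^mh'|^2d\pi=\int|h'|^2P_i^m\phi_i\,d\pi$. Combining these facts,
\[
\tfrac12a^2\le\sum_i\int\phi_i|h|^2d\pi\le4d\big(\sqrt\eta+4\kappa2^{-m}\big)+2\kappa\sqrt d\,\delta a+\kappa d\delta^2 .
\]
This proves the first claim.

Let $\varphi$ be the uniform probability density on $[-\epsilon,\epsilon]^d$, where $\epsilon=2^{-k}/(2d)$, and let $\tilde h=\varphi*h$. The characteristic function of $\varphi$ is at least $1/2$ for $|\xi|_\infty\le2^k$, so $\|h-\Pi h\|\le2\|\tilde h\|$. Let $K'=(1-\sqrt\eta/2)K$. Then $\pi(K')\ge1/2$ and $K'+[-\epsilon,\epsilon]^d\subset K$, and $\tilde h=\varphi*(h\I_Z)$ outside $K'$. So the part of $\tilde h$ outside $K'$ has $L^1$ and $L^2$ norms at most $a$. Since $\tilde h$ has integral zero, its average on $K'$ has modulus at most $2a$.

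It remains to bound the variance on $K'$. Let $g_i$ be $\tilde h$ minus its averages over the chords of $K'$ parallel to $e_i$, extended by zero outside $K'$. Then $f=\varphi*g_i$ vanishes outside $K$ and satisfies $E_if=0$, $\|f\|\le\|g_i\|$ and $\|\partial_if\|\le\|g_i\|/\epsilon$. The Poincar\'e inequality on each chord gives
\[
\|P_i^mf\|\le2\|\partial_iP_i^mf\|\le2^{1-m}\|\partial_if\|\le4d2^{-k}\|g_i\| .
\]
Therefore
\[
\|g_i\|^2=\langle\tilde h,g_i\rangle=\langle\Delta_i,f\rangle+\langle h',P_i^mf\rangle\le\big(\|\Delta_i\|+8d2^{-k}\big)\|g_i\| .
\]
Inequality \eqref{eq:gap} also holds on $K'$, by scaling. It yields $\|\tilde h\|\le Ca+(\delta+8d2^{-k})/\sqrt\gamma$, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $V=\frac1d\sum_iU_i^b(s)$, the adjoint of $A^sQ_bA^{-s}$. Both operators preserve the functions of mean zero. Set $N=k$ if $b=1$, and $N=1$ if $b\ge k$. Put $\Theta=2C_0ksL$ and $\varepsilon=sk/(10d)\le\Theta$. By Lemma~\ref{lem:types}(a), $\|V^j\|^2\le e^\Theta$ for $j\le N$. The main step is the following implication, for a unit vector $g_0$ of mean zero and $g_j=V^jg_0$:
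\begin{equation}\label{eq:claim}
\|g_{3N}\|^2\ge e^{-21\Theta}\quad\Longrightarrow\quad\|g_{3N}\|^2\le e^{-\varepsilon}\|g_{2N}\|^2 .
\end{equation}
Assume the left side. Then $\|g_j\|^2=1+O(\Theta)$ for $j\le3N$, where $\Theta=O(k^{-3})$.

\medskip\noindent\emph{All coordinates act alike.} The function
\[
\Phi(z)=\frac1d\sum_i\sum_{j<3N}\Big(\|g_j\|^2+\|g_{j+1}\|^2-2\re\big\langle e^{-C_0Lz}U_i^b(z)g_j,g_{j+1}\big\rangle\Big)
\]
is nonnegative and continuous on $0\le\re z\le1$, and harmonic inside. At $z=s$ the sum telescopes, giving
\[
\Phi(s)\le\|g_0\|^2-\|g_{3N}\|^2+CNsL\le CksL .
\]
Seen from its center, the left side of the square $[0,2s]\times[-s,s]$ has harmonic measure $1/4$. Hence $\Phi(\ii t)\le4\Phi(s)$ for some $t\in[-s,s]$. Put $h_j=A^{\ii t}g_j$ and $z=s-\ii t$. Then $\|h_j\|=\|g_j\|$, $\pi h_j=0$, and
\[
h_{j+1}=\frac1d\sum_iU_i^b(z)h_j,\qquad\Phi(\ii t)=\frac1d\sum_i\sum_{j<3N}\big\|e^{-\ii C_0Lt}U_i^bh_j-h_{j+1}\big\|^2 .
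\]
The phase factor is $1+O(sL)$, so the last sum is still at most $CksL$ when it is removed. Since $U_i$ is an isometry, the Cauchy--Schwarz inequality gives, for $0\le j\le l\le3N$,
\begin{equation}\label{eq:alike}
\frac1d\sum_i\big\|U_i^{(l-j)b}h_j-h_l\big\|^2\le Ck^2sL=\frac C{d\kappa^2k^2}.
\end{equation}
Apply Lemma~\ref{lem:local} to $h_{2N}$ and $h_0$, with $m=2Nb\ge2k$. We get $\|h_{2N}\I_Z\|\le C/k$ and $\|h_{2N}-\Pi h_{2N}\|\le Cd/k\le C/C_1$. For $C_1$ large, $h=h_{2N}\I_{K\setminus Z}$ thus satisfies the hypotheses of Lemma~\ref{lem:drift}.

\medskip\noindent\emph{The norm decreases.} For $0\le j<k$, let $v_{i,j}=h_{2N+j}$ if $b=1$, and $v_{i,j}=U_i(z)^jh_{2N}$ if $b\ge k$. In both cases
\begin{equation}\label{eq:close}
\frac1d\sum_i\|v_{i,j}-U_i^jh\|\le C/k .
\end{equation}
For $b=1$ this follows from \eqref{eq:alike}. For $b\ge k$ it follows by telescoping. Indeed, all powers of $U_i(z)$ have norm at most $e^{C_0Ls}$, and $\|(U_i(z)-U_i)U_i^lh\|\le C(k^{-5}+sL)$ by Lemmas~\ref{lem:step} and~\ref{lem:drift}.

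By convexity of the squared norm, together with $\|U_i^{b-k}(z)\|\le e^{C_0Ls}$ when $b\ge k$,
\[
\|h_{3N}\|^2-\|h_{2N}\|^2\le CsL+\frac1d\sum_i\sum_{j<k}\big(\|U_i(z)v_{i,j}\|^2-\|v_{i,j}\|^2\big).
\]
Apply Lemma~\ref{lem:step} to each term and replace $v_{i,j}$ by $U_i^jh$. By \eqref{eq:close} and the first claim of Lemma~\ref{lem:drift}, the error averaged over $i$ is at most $CsL/k$ for each $j$. The second claim of Lemma~\ref{lem:drift} now gives
\[
\|h_{3N}\|^2-\|h_{2N}\|^2\le CsL+\frac{2s}d\sum_i\sum_{j<k}D_i(U_i^jh)\le CsL-\frac{sk}{6d}\le-\frac{sk}{8d},
\]
because $k/d\ge C_1L$. Since $\|g_{2N}\|^2\le5/4$, this proves \eqref{eq:claim}.

\medskip\noindent\emph{Iteration.} Let $g$ have mean zero. As long as its iterates do not vanish, put
\[
y_n=\log\big(\|V^{(n+1)N}g\|^2/\|V^{nN}g\|^2\big)\le\Theta .
\]
If $n\ge2$ and $y_n>-\varepsilon$, then \eqref{eq:claim} shows that one of $y_{n-2},y_{n-1},y_n$ is below $-7\Theta$. Every term $y_n+\varepsilon$ is at most $2\Theta$. Thus each positive term with $n\ge2$ can be charged to an earlier term below $-6\Theta$, and no term is charged more than three times. All partial sums of $y_n+\varepsilon$ are therefore at most $4\Theta$. Since $\varepsilon/N\ge2/T$, it follows that $\|V^ng\|\le Ce^{-n/T}\|g\|$. Taking adjoints,
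\[
\|Q_b^nf\|\le\|A^sQ_b^nf\|\le Ce^{-n/T}\|A^sf\|\qquad\text{when }\pi f=0 .
\]
If $f$ is also $1$-Lipschitz, then $\|f\|\le2$ and $\|f\|_*\le2^{k+2}$. So $\|A^sf\|\le\|f\|^{1-s/4}\|f\|_*^{s/4}\le C$, which proves \eqref{eq:main}.

\medskip\noindent\emph{Wasserstein distance.} The first bound in \eqref{eq:W} follows from Kantorovich duality and the Cauchy--Schwarz inequality. For the second, let $\epsilon=3e^{-n/(3dT)}$, which we may assume is at most one. Choose an $\epsilon$-net $\{y_a\}$ of $K$ with $M\le(3/\epsilon)^d$ points. Normalizing the functions $(2\epsilon-|x-y_a|)_+$ gives a partition of unity $\{f_a\}$ with $\mathrm{Lip}(f_a)\le2M/\epsilon$. A $1$-Lipschitz function $f$ with $f(0)=0$ is bounded by one and is within $2\epsilon$ of $\sum_af(y_a)f_a$. Hence
\[
W_1(\delta_xQ_b^n,\pi)\le4\epsilon+\sum_a|Q_b^nf_a(x)-\pi f_a| .
\]
By \eqref{eq:main}, the integral of the right side is at most $4\epsilon+C(3/\epsilon)^{2d+1}e^{-n/T}\le C\epsilon$. \qed

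\begin{remark}
By the Borel--Cantelli lemma, almost every $x$ satisfies $W_1(\delta_xQ_1^n,\pi)\le e^{-n/(4dT)}$ for all large $n$. Convergence faster than exponential is impossible. Indeed, $\delta_xQ_1^n$ has at most $(2d)^n$ atoms, and a volume comparison gives $W_1(\delta_xQ_1^n,\pi)\ge(2d)^{-n/d}/(4\kappa)$.
\end{remark}

\section{Every starting point via repeated directions}\label{sec:every}

Theorem~\ref{thm:main} allows a null set of exceptional starting points. Since the chain can reach only countably many points from a given one, it might never leave such a set. Keeping the coordinate for a fixed number of steps rules this out. Let
\[
b_0=\lceil12k^3T\rceil=O\big(d^9\kappa^2\log^8(2d\kappa)\big).
\]

\begin{theorem}\label{thm:every}
Let $b\ge b_0$. For every $x\in K$ and every $n\ge0$,
\[
W_1(\delta_xQ_b^n,\pi)\le\frac{2^b}{\mathrm{dist}(x,\partial K)}\,e^{-n/b_0}.
\]
In particular, $\pi$ is the only stationary distribution of $Q_b$ on $K$.
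\end{theorem}

Appendix~\ref{app:proofs} contains the proof. With $b=b_0$, accuracy $\epsilon$ is reached after a number of halfway moves that is polynomial in $d$ and $\kappa$, and linear in $\log(1/\epsilon)$ and $\log(1/\mathrm{dist}(x,\partial K))$. The same finite family of functions serves for every $\epsilon$.

\begin{remark}
A linear change of variables gives both theorems for any basis of directions. Projection gives samplers for some non-uniform targets. If $\varphi$ is positive and concave on $K$ and $m$ is a positive integer, the density proportional to $\varphi^m$ is a marginal of the uniform distribution on the convex body $\{(x,y)\in K\times\R^m:|y|<\varphi(x)\}$. Beta and Dirichlet distributions with integer parameters are examples.
\end{remark}

\section{Conclusion}

One random bit per coordinate update suffices to sample from any convex body, with exact invariance, exponential convergence and a polynomial time constant. Our bound for that constant exceeds the Gibbs bound \eqref{eq:gap} by a factor $d^3$ and logarithms, and we do not claim that it is sharp. Convergence from every point is proved only when the coordinate is kept for polynomially many steps. Whether exceptional starting points can exist for $b=1$ is left open.

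\appendix
\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{thm:every}. Write $Q=Q_b$ and $q=k^3$. For $\lambda\ge1$, let $\cC(\lambda)$ be the cone of positive, locally Lipschitz functions $u\in L^q(\pi)$ with $|X_ju|\le\lambda u$ for all $j$. It is closed under sums, maxima and minima.

Let $r$ be the path metric on $K$ with length element $\sum_j|dx_j|/\rho_j(x)$. The derivative condition says that $\log u$ is $\lambda$-Lipschitz for $r$. By Lemma~\ref{lem:distortion}(b), $\log\rho_j$ is $1$-Lipschitz, so
\begin{equation}\label{eq:ball}
r(x,y)\le t\quad\Longrightarrow\quad|x_j-y_j|\le te^t\rho_j(y)\quad\text{for all }j .
\end{equation}
For $\epsilon\le1/(2d)$, consider the boxes $R(y)=y+\prod_j[-\epsilon\rho_j(y),\epsilon\rho_j(y)]$. If $x\in R(y)$, then $y\pm2(x-y)\in\overline K$, and concavity gives
\begin{equation}\label{eq:box}
\tfrac12\rho_j(y)\le\rho_j(x)\le\tfrac32\rho_j(y).
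\end{equation}
So $R(y)$ has $r$-diameter at most $4d\epsilon$. Also, the set $\{y:x\in R(y)\}$ lies between the dilates of $R(x)$ by $1/2$ and by $2$ about $x$. With \eqref{eq:box}, this gives
\begin{equation}\label{eq:overlap}
3^{-d}\le\int_K\I_{\{x\in R(y)\}}\frac{dy}{|R(y)|}\le3^d .
\end{equation}
Let $u\in\cC(\lambda)$ and take $\epsilon=1/(4d\lambda)$. Then $u\ge u(x)/e$ on $R(x)$, and $\pi(R(x))\ge(\epsilon\theta(x)/\kappa)^d$. Hence
\begin{equation}\label{eq:point}
u(x)\le C\theta(x)^{-1}\lambda^{d/q}\|u\|_q .
\end{equation}

The next lemma considers $d$ functions, each of which varies slowly in its own direction. It replaces a definite part of their average by a function that varies slowly in all directions.

\begin{lemma}\label{lem:LW}
Let $1\le\lambda'\le\lambda$. Let $u_1,\dots,u_d\in\cC(\lambda)$ satisfy $\|u_i\|_q\le1$ and $|X_iu_i|\le\lambda'u_i$. Then there are $v\in\cC(3\lambda)$ and $v'\in\cC(\lambda')$, both of $L^q$ norm at most $(Cd)^{d/q}$, such that
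\[
\frac1d\sum_iu_i\le(1-d^{-2})v+d^{-2}v' .
\]
\end{lemma}

\begin{proof}
Take $\epsilon=1/(q\lambda')$ and $\phi=\sum_iu_i^q$, and define
\[
v'(x)^q=\int_K\phi(y)e^{-r(x,y)/\epsilon}\frac{dy}{|R(y)|},\qquad v''=\Big(\frac{u_1\cdots u_d}{v'}\Big)^{1/(d-1)} .
\]
By \eqref{eq:ball},
\[
\int_Ke^{-r(x,y)/\epsilon}dx\le|R(y)|\int_0^\infty e^{-t}(te^{\epsilon t})^d\,dt\le2^{d+1}d!\,|R(y)| .
\]
Thus $\|v'\|_q^q\le(Cd)^d$. The triangle inequality for $r$ shows that $v'$ is finite everywhere and lies in $\cC(\lambda')$. Consequently $|X_jv''|\le3\lambda v''$.

Fix a box $R=R(y)$ and write $\av$ for the average over it. On $R$ we have $(v')^q\ge C^{-d}\av\phi$, by \eqref{eq:box}. Along a segment of $R$ parallel to $e_i$, the function $u_i^q$ varies by a factor of at most $e^4$. So $u_i^q\le e^4g_i$, where $g_i$ is its average over that segment. As $g_i$ does not depend on the $i$th coordinate, the functional Loomis--Whitney inequality \citep[see][]{Finner} gives
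\[
\av\prod_ig_i^{1/(d-1)}\le\prod_i(\av g_i)^{1/(d-1)}\le(\av\phi)^{d/(d-1)} .
\]
It follows that $\av\,(v'')^q\le C\av\phi$. Integrating over $y$ and using \eqref{eq:overlap}, we get $\|v''\|_q^q\le Cd\,9^d$.

By the inequality between geometric and arithmetic means,
\[
\min_iu_i\le\big((v'')^{d-1}v'\big)^{1/d}\le\frac{d-1}dv''+\frac1dv' .
\]
Therefore
\[
\frac1d\sum_iu_i\le\frac{d-1}d\max_iu_i+\frac{d-1}{d^2}v''+\frac1{d^2}v' .
\]
The first two coefficients sum to $1-d^{-2}$, and $\|\max_iu_i\|_q^q\le d$. Take $v$ to be the corresponding convex combination of $\max_iu_i$ and $v''$.
\end{proof}

Iterating this lemma lowers the exponent $d/q$ in \eqref{eq:point} to $2/b$. This is the sense in which $\delta_xQ^n$ acquires nearly full dimension.

\begin{lemma}\label{lem:dimension}
For $u\in\cC(\lambda)$, $x\in K$ and $n\ge0$,
\[
Q^nu(x)\le2^{b/2}\theta(x)^{-1}\big(\lambda^{2/b}+e^{-n/(5d^2)}\lambda^{d/q}\big)\|u\|_q .
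\]
\end{lemma}

\begin{proof}
Put $\alpha_1=2/b$, $\alpha_2=d/q$, $\Gamma=(k\kappa)^{28}$ and $\lambda_0=2^{b/2}$. Then $\alpha_1\le\alpha_2\le1/4$. By taking $C_1$ large, we make each of $\Gamma^{-1/4}$, $(2/3)^{q/2}$, $q\Gamma/\lambda_0$ and $L/b$ as small a multiple of $\gamma/q$ as we wish. Likewise, $dL/q$ becomes a small multiple of $d^{-2}$.

Define the $\alpha$-\emph{cost} of a finite family of functions $u_a\in\cC(\lambda_a)$ to be $\sum_a\lambda_a^\alpha\|u_a\|_q$. Below, $\alpha$ is $\alpha_1$ or $\alpha_2$. For $u\in\cC(\lambda)$ with $\|u\|_q=1$, we bound $Qu$ by a constant plus the sum of such a family.

Let $u_i=P_{i,\cW}u$, where $\cW$ consists of the runs of length $b$ with $\Lambda_w<\Gamma$. By Lemma~\ref{lem:distortion},
\[
u_i\in\cC(2\Gamma\lambda),\qquad\|u_i\|_q\le1,\qquad|X_iu_i|\le2^{-b}\Gamma\lambda\,u_i .
\]
For $\ell\ge0$, the runs with $2^\ell\Gamma\le\Lambda_w<2^{\ell+1}\Gamma$, if there are any, contribute to $Qu$ a function in $\cC(2^{\ell+2}\Gamma\lambda)$ of norm at most $(2^{1-\ell}/\Gamma)^{1/2}$. These remainder terms have total $\alpha$-cost at most $C\Gamma^{-1/4}\lambda^\alpha\le\gamma\lambda^\alpha/(4q)$. For the main term $\bar u=\frac1d\sum_iu_i$ we distinguish two cases.

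\begin{itemize}
\item Case $\lambda\ge\lambda_0$. Apply Lemma~\ref{lem:LW} with $2\Gamma\lambda$ in place of $\lambda$, and with $\lambda'=\lambda/\lambda_0$. Since $\lambda_0^{-\alpha}\le1/2$, the two resulting terms have $\alpha$-cost at most
\[
(Cd)^{d/q}\big((1-d^{-2})(6\Gamma)^\alpha+d^{-2}\lambda_0^{-\alpha}\big)\lambda^\alpha\le e^{CdL/q}\Big(1-\frac1{2d^2}\Big)\lambda^\alpha .
\]
Including the remainder, the $\alpha$-cost is at most $(1-1/(5d^2))\lambda^\alpha$.

\item Case $\lambda<\lambda_0$. For $w\in\cW$, the $w$th part of a chord has $r$-length at most $1/\min(w,\bar w)\le2\Gamma2^{-b}$. Comparing $u\circ F_w$ with the average of $u$ on that part gives $\bar u\le e^{2\Gamma/\lambda_0}Gu$. Let $v=\min(\bar u,\bar u^2/4)$. Then $v\in\cC(4\Gamma\lambda)$ and $\bar u\le1+v$.

The set $Y=\{\bar u>3/2\}$ has $\pi(Y)\le(2/3)^q$, and $v\le9/16$ outside $Y$. Let $g=u^{q/2}$, so that $\|g\|=1$ and $(Gu)^{q/2}\le Gg$. As $G$ is positive semidefinite, \eqref{eq:gap} gives $\|\I_YGg\|\le\pi(Y)^{1/2}+1-\gamma$. Hence
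\[
\|v\|_q^q\le(9/16)^q+e^{2q\Gamma/\lambda_0}\big(1-\gamma+(2/3)^{q/2}\big)^2\le1-\gamma .
\]
Thus $\|v\|_q\le1-\gamma/q$, while $(4\Gamma)^{\alpha_1}\le1+\gamma/(4q)$. Including the remainder, $Qu$ is bounded by $1$ plus the sum of a family with $\alpha_1$-cost at most $(1-\gamma/(2q))\lambda^{\alpha_1}$ and $\alpha_2$-cost at most $2\lambda_0^{1/4}$.
\end{itemize}

Apply this construction repeatedly to every member of the family, using homogeneity, the positivity of $Q$, and $Q1=1$. We obtain $Q^nu\le c_n+\sum_au_a$, with $c_0=0$ and with costs $M_n(\alpha)$ that satisfy
\[
M_{n+1}(\alpha_1)\le\Big(1-\frac\gamma{2q}\Big)M_n(\alpha_1),\qquad c_{n+1}\le c_n+M_n(\alpha_1),
\]
\[
M_{n+1}(\alpha_2)\le\Big(1-\frac1{5d^2}\Big)M_n(\alpha_2)+2\lambda_0^{1/4}M_n(\alpha_1).
\]
Consequently,
\[
c_n\le\frac{2q}\gamma M_0(\alpha_1),\qquad M_n(\alpha_2)\le e^{-n/(5d^2)}M_0(\alpha_2)+10d^2\lambda_0^{1/4}M_0(\alpha_1).
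\]
By \eqref{eq:point}, $Q^nu(x)\le c_n+C\theta(x)^{-1}M_n(\alpha_2)$. The lemma follows, since $2q/\gamma+Cd^2\lambda_0^{1/4}\le\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Let $f$ be real and $1$-Lipschitz with $\pi f=0$, so that $|f|\le2$ and $|X_jf|\le1$. The function $Q^nf$ is the expectation of $f$ composed with $n$ independent runs $F_{w_1},\dots,F_{w_n}$. By Lemma~\ref{lem:distortion}(c), this composition is Lipschitz for $r$ with constant $\prod_l2\Lambda_{w_l}$. Lemma~\ref{lem:distortion}(a) gives $\mathbb E\sqrt{2\Lambda_w}\le4$. So the product exceeds $e^{5n}$ with probability at most $4^ne^{-5n/2}\le e^{-n}$.

Discarding that event gives a function $\tilde f$ with $|X_j\tilde f|\le e^{5n}$ and $|Q^nf-\tilde f|\le2e^{-n}$. Then $u=|\tilde f|+2e^{-n}$ lies in $\cC(e^{6n})$ and dominates $|Q^nf|$. By Theorem~\ref{thm:main},
\[
\|u\|_q\le2\|Q^nf\|^{2/q}+4e^{-n}\le Ce^{-2n/(qT)} .
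\]
For $\lambda=e^{6n}$ we have $\lambda^{2/b}\le e^{n/(qT)}$, because $b\ge12qT$. Also $\lambda^{d/q}\le e^{n/(5d^2)}$. For $n'\in\{n,n+1\}$, Lemma~\ref{lem:dimension} therefore gives
\[
|Q^{n+n'}f(x)|\le Q^{n'}u(x)\le C2^{b/2}\theta(x)^{-1}e^{-n/(qT)}\le2^b\theta(x)^{-1}e^{-(n+n')/b_0}.
\]
Taking the supremum over $f$ proves the stated bound. If $\nu$ is a stationary distribution on $K$, then $\nu f=\nu Q^nf\to\pi f$ by dominated convergence, and so $\nu=\pi$.
\end{proof}

\end{document}
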